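# Constructing and Certifying Optimally Conditioned Sensing Matrices for Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$ condition number of the intensity map $x\mapsto|Ax|^2$ is at least $\pi/2$ over $\mathbb R$ and at least $2$ over $\mathbb C$, and Gaussian matrices approach these limits. We ask whether such matrices can be written down, and whether they can be recognized. We construct, in deterministic polynomial time, matrices with $d$ columns and $d(\log d)^{O(\log\log\log d)}$ rows whose condition numbers tend to the universal limits. The same matrices are asymptotically optimal for magnitude measurements, and PhaseLift recovers every signal from them stably. The construction also improves the dimension in Indyk's explicit almost isometric embedding of $\ell_2^d$ into $\ell_1$. Recognition, in contrast, is intractable. It is NP-hard to distinguish complex matrices with condition number below an absolute constant from matrices that fail phase retrieval. Under the exponential time hypothesis, no polynomial-time algorithm does so even when the constant is $2+\varepsilon$.

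## 1. Introduction

### 1.1. Phase retrieval

Let $\mathbb H\in\{\mathbb R,\mathbb C\}$ and $A=(a_1,\dots,a_m)^*\in\mathbb H^{m\times d}$. Phase retrieval asks for $x\in\mathbb H^d$, up to a unimodular factor, given
$$\Psi_A(x)=\big(|a_j^*x|^2\big)_{j\le m}.$$
We say that $A$ *fails phase retrieval* if $\Psi_A(x)=\Psi_A(y)$ for some $x,y$ with $xx^*\ne yy^*$. The data are linear in $xx^*$, since $\Psi_A(x)=\mathcal A(xx^*)$ for $\mathcal A(Z)=(a_j^*Za_j)_{j\le m}$. Given noisy data $\Psi_A(x)+e$, the PhaseLift estimator [10, 11] is
$$\widehat X\in\operatorname*{argmin}_{X\succeq0}\|\mathcal A(X)-\Psi_A(x)-e\|_1. \tag{1}$$

### 1.2. Stability of phase retrieval

Let $L^{\ell_p}_A$ and $U^{\ell_p}_A$ be the best constants in
$$L\,\|xx^*-yy^*\|_*\le\|\Psi_A(x)-\Psi_A(y)\|_p\le U\,\|xx^*-yy^*\|_* ,$$
and let $\beta^{\ell_p}_A=U^{\ell_p}_A/L^{\ell_p}_A$. Peng, Han and Huang [21] proved that every matrix with $d\ge2$ satisfies
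$$\beta_A^{\ell_1}\ge\bar\beta^{\ell_1}=\begin{cases}\pi/2,&\mathbb H=\mathbb R,\\ 2,&\mathbb H=\mathbb C,\end{cases}\qquad \beta_A^{\ell_2}\ge\bar\beta^{\ell_2}=\begin{cases}\sqrt3,&\mathbb H=\mathbb R,\\ 2,&\mathbb H=\mathbb C.\end{cases} \tag{2}$$
The magnitude map $\Phi_A(x)=|Ax|$ has its own condition number $\beta_{\Phi_A}$, defined with the $\ell_2$ norm and the distance $\min_{|c|=1}\|x-cy\|$. Xia, Xu and Xu [26] proved that $\beta_{\Phi_A}\ge\bar\beta_\Phi=(1-\mu^2)^{-1/2}$, where $\mu^2=2/\pi$ over $\mathbb R$ and $\mu^2=\pi/4$ over $\mathbb C$.

Both papers approach their bounds with harmonic frames in $\mathbb R^2$ and with Gaussian matrices in general dimension. The design of optimal matrices in general dimension is left open in [21], which also stresses how difficult the condition number is to compute. The two issues are linked, because a random matrix is known to be good only if it can be checked. We address both.

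### 1.3. Our contributions

Our first result (Theorem 3.1 and Corollary 3.2) is a deterministic polynomial-time construction of matrices $A\in\mathbb H^{m\times d}$ with
$$m\le d\,(\log d)^{C\log\log\log d},\qquad \beta_A^{\ell_1}=\bar\beta^{\ell_1}+o(1),\qquad \beta_{\Phi_A}=\bar\beta_\Phi+o(1) \tag{3}$$
as $d\to\infty$. For every signal and every noise vector, the estimator (1) satisfies $\|\widehat X-xx^*\|_*\le18\|e\|_1/m$. The same matrices embed $\ell_2^d$ into $\ell_1^m$ with distortion $1+o(1)$.

A nearly linear number of rows is impossible for $p=2$. Averaging over unit $x$ with $y=0$ gives $(L_A^{\ell_2})^2\le3d^{-2}\sum_j\|a_j\|^4$, while $U_A^{\ell_2}\ge\max_j\|a_j\|^2$. Hence $\beta_A^{\ell_2}\ge d/\sqrt{3m}$.

Our second result is that good conditioning cannot be checked efficiently in general. For an absolute constant $C_0$, it is NP-hard to decide which of
$$\beta_A^{\ell_1}\le C_0\qquad\text{and}\qquad\beta_A^{\ell_1}=\infty$$
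holds for a given complex matrix (Theorem 4.1). Under the exponential time hypothesis (ETH), no polynomial-time algorithm separates $\beta_A^{\ell_p}\le2+\varepsilon$ from $\beta_A^{\ell_p}=\infty$, for $p=1$ or $p=2$ (Theorem 4.2). By (2), the number $2$ cannot be lowered.

### 1.4. Comparison to previous work

Explicit matrices with $O(d)$ rows and the phase retrieval property are known [8, 20], but they do not come with dimension-free stability. Projective designs do give dimension-free bounds [4, 5], at the price of at least of order $d^2$ rows. The partial derandomization of PhaseLift in [14] still samples its rows at random. The recent extension of (2) to higher rank [24] reaches its bounds with Gaussian measurements. We know of no earlier explicit family with $o(d^2)$ rows that was shown to have bounded condition number.

Our construction builds on Indyk's embedding of $\ell_2^d$ into $\ell_1$ [18], which alternates incoherent bases with randomness extractors; see also [12]. The lemmas of Section 2, applied to his construction, already give $d^{1+o(1)}$ rows. Our new step removes the main cost in his scheme, which is copying every coordinate once for each extractor seed. We use small matrices found by exhaustive search, as in [15], and their tensor products, as in [19].

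**Table 1.** Dimension $m$ for almost isometric embeddings of $\ell_2^d$ into $\ell_1^m$.

| Construction | Deterministic | $m$ |
|---|---|---|
| Gaussian matrices, or tensor products [19] | no | $O_\varepsilon(d)$ |
| Indyk [18] | yes | $d\,2^{(\log\log d)^{O(1)}}$ |
| The same with the extractors of [16], cf. [12] | yes | $d\,2^{O((\log\log d)^2)}$ |
| This paper | yes | $d\,2^{O(\log\log d\,\cdot\,\log\log\log d)}$ |

On the complexity side, it is hard to test the full spark property [2] and the restricted isometry property [6, 25]. Under ETH it is hard to approximate $U_A^{\ell_2}=\|A\|_{2\to4}^2$ [7]. These results do not separate a bounded phase retrieval condition number from an infinite one. Like [7], Theorem 4.2 starts from the hardness results of [1, 17]. Its ambiguous pairs come from conjugating one factor of a product, which is the classical source of ambiguity in Fourier phase retrieval [9].

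### 1.5. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The symbol $\mathbb E_i$ is the uniform average over a finite index set. A standard Gaussian $\gamma\in\mathbb H$ has $\mathbb E|\gamma|^2=1$ and $\mathbb E|\gamma|=\mu$. For random vectors $\xi,\zeta$, the Wasserstein distance $W_2(\xi,\zeta)$ is the least value of $(\mathbb E\|\xi-\zeta\|^2)^{1/2}$ over all couplings. A complex matrix is *rational* if its real and imaginary parts are. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 1.6. Organization

Section 2 reduces optimal conditioning to a block decomposition of Euclidean space. Section 3 constructs that decomposition. Section 4 proves the hardness results, using the construction as a component. Section 5 lists what remains open, and Appendix A collects the auxiliary and quoted results.

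## 2. Optimal conditioning from block decompositions

### 2.1. Nearly Gaussian matrices

**Definition 2.1.** Let $a$ be uniform on $a_1,\dots,a_m$, and let $g\in\mathbb H^d$ be standard Gaussian. The matrix $A$ is *$\varepsilon$-Gaussian* if
$$W_2(X^*a,X^*g)\le\varepsilon\|X\|_F\qquad\text{for all }X\in\mathbb H^{d\times2}.$$

Deleting columns of $A$ preserves this property.

**Theorem 2.2.** *There is $\varepsilon_0>0$ such that every $\varepsilon$-Gaussian matrix with $\varepsilon\le\varepsilon_0$ satisfies:*

(a) $\beta_A^{\ell_1}\le\bar\beta^{\ell_1}+C\varepsilon$ *and* $\beta_{\Phi_A}\le\bar\beta_\Phi+C\varepsilon$;

(b) $\frac1m\|\mathcal A(X-xx^*)\|_1\ge\frac19\|X-xx^*\|_*$ *for all $x$ and all $X\succeq0$;*

(c) $\big|\frac1m\|Ax\|_1-\mu\|x\|\big|\le\varepsilon\|x\|$ *for all $x$.*

*Proof.* Taking $X=(x,0)$ in the definition gives (c), and also
$$(1-\varepsilon)\|x\|\le m^{-1/2}\|Ax\|\le(1+\varepsilon)\|x\|. \tag{4}$$
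Suppose that $F:\mathbb H^2\to\mathbb R$ satisfies $|F(\xi)-F(\zeta)|\le C\|\xi-\zeta\|(1+\|\xi\|+\|\zeta\|^2)$. An optimal coupling and the Cauchy–Schwarz inequality give
$$|\mathbb EF(a^*u,a^*v)-\mathbb EF(g^*u,g^*v)|\le C\varepsilon\qquad(\|u\|,\|v\|\le1). \tag{5}$$
All the functions used below are of this kind.

(a) By [21, Theorem 2.1], $U_A^{\ell_1}=\|A\|^2$, and $L_A^{\ell_1}/m$ is the minimum of $\mathbb E|\operatorname{Re}(u^*aa^*v)|$ over unit vectors with $u^*v\in\mathbb R$. With $g$ in place of $a$, this minimum is $1/\bar\beta^{\ell_1}$ [21, Lemma 6.1]. Now (4) and (5) give the first bound.

The upper Lipschitz constant of $\Phi_A$ is $\|A\|$. Its lower Lipschitz constant is attained at an orthogonal pair with $\|x\|=1$ and $\|y\|=t\le1$ [3, Theorem 1.1]. The squared distance of such a pair is $1+t^2$, and (5) gives
$$\mathbb E(|a^*x|-|a^*y|)^2\ge1+t^2-2t\mu^2-C\varepsilon\ge(1+t^2)(1-\mu^2-C\varepsilon).$$
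This proves the second bound.

(b) We use a dual certificate in the manner of [10]. The matrix $Z=X-xx^*$ has at most one negative eigenvalue. If it has none, (4) suffices. Otherwise let $u$ be the corresponding unit eigenvector, and put
$$\sigma(a)=e^{-|a^*u|^2}-\tfrac38\in[-1,1].$$
In both fields, $\mathbb Ee^{-|\gamma|^2}\ge\frac12$ and $\mathbb E|\gamma|^2e^{-|\gamma|^2}\le\frac14$. So (5) gives, for every unit $v\perp u$,
$$\mathbb E\,\sigma(a)|a^*u|^2\le-\tfrac18+C\varepsilon,\qquad \mathbb E\,\sigma(a)|a^*v|^2\ge\tfrac18-C\varepsilon .$$
Summing over the spectral decomposition of $Z$ yields
$$\mathbb E|a^*Za|\ge\mathbb E\,\sigma(a)\,a^*Za\ge(\tfrac18-C\varepsilon)\|Z\|_*.\qquad\square$$

### 2.2. Splitters

The next notion is a form of the block embeddings of [18] and of the metric uncertainty relations of [12].

**Definition 2.3.** Matrices $V_1,\dots,V_M\in\mathbb H^{k\times d}$ form a *splitter of $\mathbb H^d$ with error $\eta$* if
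$$\mathbb E_i\big|\|V_ix\|^2-\|x\|^2\big|\le\eta\|x\|^2\qquad\text{for all }x\in\mathbb H^d .$$
We call $k$ the *block size* and $Mk/d$ the *redundancy*.

**Lemma 2.4.** *Let $(V_i)$ be a splitter with error $\eta\le1$ and block size $k$.*

(a) *The family $(V_i\otimes I)$ is a splitter with error $\eta$. A real splitter is also a complex splitter with the same error.*

(b) *If $(V_j')$ is a splitter of $\mathbb H^k$ with error $\eta'$, then $(V_j'V_i)_{i,j}$ has error at most $(1+\eta)(1+\eta')-1$. The redundancies multiply.*

(c) *If $B\in\mathbb H^{m'\times k}$ is $\varepsilon$-Gaussian, then stacking the matrices $BV_i$ gives a $(2\varepsilon+2\sqrt\eta)$-Gaussian matrix.*

*Proof.* For (a), add the defining inequalities over the columns of a matrix, or over real and imaginary parts. Part (b) follows from the triangle inequality and $\mathbb E_i\|V_ix\|^2\le(1+\eta)\|x\|^2$.

For (c), let $\|X\|_F=1$, $G=X^*X$ and $G_i=X^*V_i^*V_iX$. Let $g\in\mathbb H^2$ be standard Gaussian. Given $i$, the vector $X^*a$ is within $\varepsilon\|V_iX\|_F$ of $G_i^{1/2}g$ in $W_2$. Also $\mathbb E_i\|V_iX\|_F^2\le2$.

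By polarization, each of the four entries of $G_i-G$ has mean absolute value at most $\eta$. The Powers–Størmer inequality [23], $\|G_i^{1/2}-G^{1/2}\|_F^2\le\|G_i-G\|_*$, therefore gives
$$\mathbb E\|G_i^{1/2}g-G^{1/2}g\|^2\le\mathbb E_i\|G_i-G\|_*\le4\eta .$$
Since $G^{1/2}g$ has the Gaussian law required in Definition 2.1, the triangle inequality finishes the proof. $\square$

## 3. Explicit sensing matrices with asymptotically optimal condition number

**Theorem 3.1.** *A deterministic algorithm, given a sufficiently large $d$, outputs in time polynomial in $d$ a rational $\varepsilon_d$-Gaussian matrix $A\in\mathbb H^{m\times d}$ with*
$$m\le d\,(\log d)^{C\log\log\log d},\qquad\varepsilon_d=(\log\log d)^{-c}.$$
*The matrix can be applied to a vector in $m(\log d)^{O(1)}$ arithmetic operations.*

*Proof.* See Section 3.1. $\square$

**Corollary 3.2.** *These matrices satisfy (3) and embed $\ell_2^d$ into $\ell_1^m$ with distortion $1+O(\varepsilon_d)$. For all $x$ and $e$, every solution of (1) satisfies $\|\widehat X-xx^*\|_*\le18\|e\|_1/m$.*

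*Proof.* Apply Theorem 2.2. For the last claim, optimality of $\widehat X$ gives $\|\mathcal A(\widehat X-xx^*)\|_1\le2\|e\|_1$. $\square$

Throughout this section $d$ is large, and
$$n=\lceil\log_2d\rceil,\qquad J=\lceil\log_2n\rceil .$$
The first lemma handles spaces of polylogarithmic dimension.

**Lemma 3.3.** *Fix a positive integer $K$. For $h\le KJ$ and rational $\eta\in[J^{-2},1]$, one can construct in time $d^{o(1)}$ a splitter of $\mathbb R^{2^h}$ with error $\eta$, exactly $2^hJ^{24K}$ blocks, and block size at most $C_K\eta^{-8K}$.*

*Proof.* See Section 3.2. $\square$

From now on, fix $K$ so that the extractors of Lemma A.2, with input length at most $n$ and error $J^{-2}$, need at most $KJ$ seed bits.

**Lemma 3.4.** *For $3KJ\le\nu\le n$, one can construct in time polynomial in $d$ a splitter of $\mathbb R^{2^\nu}$ with error $11J^{-2}$, redundancy at most $J^C$, and block size $2^{\nu'}$ for an integer $\nu'\le0.9\,\nu$.*

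*Proof.* See Section 3.3. $\square$

**Remark 3.5.** The corresponding step in [18] copies each coordinate once per seed, which costs a factor $2^{\Theta(J)}$. But the extractor only needs the *energy* at each position to be spread evenly over the seeds. The values seen by different seeds need not agree. We therefore encode $2^{KJ}$ coordinates of the signal jointly, using Lemma 3.3, and read the block index as the seed. This lowers the cost of a step from $2^{\Theta(J)}$ to $J^{O(1)}$.

### 3.1. Proof of Theorem 3.1

It suffices to treat dimension $2^n$ and then delete columns. Start with $\nu=n$ and apply Lemma 3.4 until $\nu<3KJ$. Since $0.9^7<\frac12$, this takes at most $7J$ steps. By Lemma 2.4(b), the composition has error $(1+11J^{-2})^{7J}-1=O(1/J)$ and redundancy $J^{O(J)}$.

Next apply Lemma 3.3 with $3K$ in place of $K$ and with $\eta$ of order $J^{-c}$, where $c$ is small enough that the block size is at most $J$. The result is a splitter $(V_i)$ of $\mathbb R^{2^n}$ with error $O(J^{-c})$, redundancy $J^{O(J)}$ and block size $k\le J$. By Lemma 2.4(a), it serves for both fields.

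It remains to find a nearly Gaussian matrix with $k$ columns. Divide $\mathbb R$ into $2J$ intervals of equal Gaussian measure. Round each point to the endpoint of its interval that is nearest to $0$. The bounded intervals have total length $O(\sqrt{\log J})$, and the two unbounded ones contribute $O(1/J)$ to the mean square error. So this error is $O(\log J/J)$. The bound persists if the endpoints are replaced by symmetric rational approximations.

Round each real coordinate of a standard Gaussian $g\in\mathbb H^k$ in this way, scaled to its variance. Let $B$ list the at most $(2J)^{2k}$ equally likely outcomes. The rounding errors are independent and centered, so $B$ is $O(\sqrt{\log J/J})$-Gaussian.

By Lemma 2.4(c), stacking the matrices $BV_i$ gives an $O(J^{-c})$-Gaussian matrix. Its number of rows is at most
$$2^nJ^{O(J)}=d\,(\log d)^{O(\log\log\log d)}.$$
Each splitter built below consists of integer matrices times one common scalar. Approximating the product of these scalars by a rational number makes $A$ rational and changes $\varepsilon_d$ negligibly. Finally, every step consists of Walsh–Hadamard transforms, signed permutations, and matrices of polylogarithmic size, and the rows of $B$ have length at most $J$. This gives the operation count. $\square$

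### 3.2. Proof of Lemma 3.3

Put $r=4K$ and $\theta=\eta/(2r)$. First let $q=2^{h'}$ with $h'\le\lceil J/4\rceil$, so that $q\le3n^{1/4}$. Set $k=\lceil32\theta^{-2}\rceil$ and $M=qJ^6$. Draw $R_1,\dots,R_M\in\mathbb R^{k\times q}$ with independent entries $\pm k^{-1/2}$, and define
$$D(x)=\mathbb E_j\big|\|R_jx\|^2-\|x\|^2\big| .$$
For fixed $\|x\|\le1$, each term has mean at most $\sqrt{2/k}\le\theta/4$ and bounded subexponential norm. Bernstein's inequality gives
$$\mathbb P\big(D(x)>\theta/2\big)\le e^{-c\theta^2M}\le e^{-c_KqJ^2}.$$
The unit ball contains $e^{O(qJ)}$ points of the grid $n^{-1}\mathbb Z^q$. Hence some choice of signs has $D\le\theta/2$ at all of them.

Every unit vector is within $\sqrt q/n$ of such a point, and $\|R_j\|^2\le q$. So on the unit sphere,
$$D\le\theta/2+2(q+1)\sqrt q/n\le\theta .$$
Testing all $2^{Mkq}$ sign choices on the grid takes time $2^{\sqrt n\,J^{O(1)}}=d^{o(1)}$.

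Now write $h$ as a sum of $r$ nonnegative integers, each at most $\lceil J/4\rceil$, and take the tensor product of the corresponding splitters. By Lemma 2.4(a) and (b), its error is at most $(1+\theta)^r-1\le\eta$. It has $2^hJ^{6r}$ blocks of size $k^r$. $\square$

### 3.3. Proof of Lemma 3.4

Set
$$\eta=J^{-2},\quad h=KJ,\quad w=\nu-h,\quad N=2^w,\quad\kappa=\lfloor w/3\rfloor,\quad b=\lceil\kappa/2\rceil .$$
We regard a unit vector of $\mathbb R^{2^\nu}$ as a matrix $X\in\mathbb R^{N\times2^h}$ with $\|X\|_F=1$, whose rows are indexed by $u\in\{0,1\}^w$.

**Step 1: spreading the energy over positions.** Take $J^2$ of the orthogonal matrices $U_s$ from Lemma A.1. Let $x_{s,u}\in\mathbb R^{2^h}$ be row $u$ of $U_sX$. Then $p_s(u)=\|x_{s,u}\|^2$ is a probability distribution. The set $T_s=\{u:p_s(u)>2^{-\kappa}\}$ has at most $N^{1/3}$ elements.

Consider the rows of $U_s$ indexed by $T_s$, for all $s$ together. Their Gram matrix has norm at most $1+J^2N^{1/3}\cdot2N^{-1/2}\le2$, because $w\ge2KJ$. Applying this to each column of $X$ gives $\sum_sp_s(T_s)\le2$, that is,
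$$\mathbb E_s\,p_s(T_s)\le2\eta. \tag{6}$$
Cap $p_s$ at $2^{-\kappa}$ and redistribute the excess. This gives a distribution $p_s'\le2^{-\kappa}$ with $\|p_s-p_s'\|_1\le2p_s(T_s)$.

**Step 2: producing a seed.** Let $(R_j)_{j\in[M]}$ be the splitter of $\mathbb R^{2^h}$ from Lemma 3.3 with error $\eta$. It has $M=2^hJ^{24K}$ blocks of size $k\le J^C$. Put
$$\pi_s(u,j)=M^{-1}\|R_jx_{s,u}\|^2 .$$
Apply the splitter inequality to each $x_{s,u}$ and sum over $u$. This gives
$$\|\pi_s-p_s\times\mathrm{unif}\|_1\le\eta. \tag{7}$$

**Step 3: forming the blocks.** Let $\mathrm{Ext}:\{0,1\}^w\times\{0,1\}^h\to\{0,1\}^b$ be the extractor of Lemma A.2, ignoring any surplus seed bits. Put $\Gamma_0(u,j)=\mathrm{Ext}(u,\,j\bmod2^h)$. Since $2^h$ divides $M$, a uniform $j$ gives a uniform seed.

The fibers of $\Gamma_0$ may have unequal sizes. Let $O$ be the set of values whose fiber has more than $2NM2^{-b}$ elements. The extractor property for uniform $u$ gives $2|O|2^{-b}\le|O|2^{-b}+\eta$, so $|O|2^{-b}\le\eta$.

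Move the surplus elements of these fibers into other fibers, so that the new map $\Gamma$ has all fibers of size at most $2NM2^{-b}$. Under $p\times\mathrm{unif}$, for any distribution $p\le2^{-\kappa}$, the event $\Gamma_0\in O$ has probability at most $2\eta$. Outside this event $\Gamma=\Gamma_0$. Writing $\Gamma_\#$ for the image of a measure under $\Gamma$, we obtain
$$\|\Gamma_\#(p\times\mathrm{unif})-\mathrm{unif}\|_1\le6\eta. \tag{8}$$

For each $s$ and each $z\in\{0,1\}^b$, define the linear map
$$V_{s,z}X=(2^b/M)^{1/2}\,\big(R_jx_{s,u}\big)_{(u,j):\,\Gamma(u,j)=z}.$$
Then $\|V_{s,z}X\|^2=2^b\,\Gamma_\#\pi_s(z)$. By (6), (7) and (8),
$$\mathbb E_{s,z}\big|\|V_{s,z}X\|^2-1\big|=\mathbb E_s\|\Gamma_\#\pi_s-\mathrm{unif}\|_1\le\eta+4\eta+6\eta=11\eta .$$

**Step 4: counting.** Pad the blocks with zeros to the least power of two $2^{\nu'}\ge2NM2^{-b}k$. Since $NM=2^\nu J^{24K}$, we have $2^{\nu'}\le2^{\nu-b}J^C$. There are $J^22^b$ blocks, so the redundancy is at most $J^C$. Finally, $w\ge2\nu/3$ gives $b\ge\nu/9-1$. Hence $\nu'\le8\nu/9+O(\log J)\le0.9\,\nu$ for large $J$. $\square$

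## 4. The complexity of estimating the condition number

In this section the input is a rational matrix, promised to satisfy one of two alternatives.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, given $A\in\mathbb C^{m\times d}$, it is NP-hard to distinguish between:*

(i) *$A$ fails phase retrieval;*

(ii) $\beta_A^{\ell_1}\le C_0$.

*This holds even for $m=d^{1+o(1)}$.*

*Proof.* See Section 4.1. $\square$

Recall that ETH asserts that 3-SAT with $n$ clauses cannot be solved in time $2^{o(n)}$. Under this hypothesis, the gap extends down to the universal bound.

**Theorem 4.2.** *Assume ETH, and fix $\varepsilon>0$.*

(a) *For $\mathbb H=\mathbb C$ and $p\in\{1,2\}$, no polynomial-time algorithm distinguishes matrices that fail phase retrieval from matrices with $\beta_A^{\ell_p}\le2+\varepsilon$.*

(b) *For $\mathbb H=\mathbb R$ and any fixed $T>\pi/2+\varepsilon$, no polynomial-time algorithm distinguishes $\beta_A^{\ell_1}\ge T$ from $\beta_A^{\ell_1}\le\pi/2+\varepsilon$.*

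*Proof.* See Section 4.2. $\square$

**Remark 4.3.** Theorem 4.1 also holds for $\beta_{\Phi_A}$, because $\beta_{\Phi_A}\le\sqrt2\,\beta_A^{\ell_1}$. This inequality follows by combining
$$\|\Psi_A(x)-\Psi_A(y)\|_1\le\|A\|(\|x\|+\|y\|)\,\|\Phi_A(x)-\Phi_A(y)\|$$
with $\|xx^*-yy^*\|_*\ge(\|x\|^2+\|y\|^2)^{1/2}\min_{|c|=1}\|x-cy\|$.

### 4.1. Proof of Theorem 4.1

Take a 5-regular graph on $N$ vertices as in Lemma A.3, with $N$ large. Let $\rho=\lceil\sqrt N\rceil$. Define $7N/2$ linear forms $\lambda_j$ on $\mathbb C^N$: the form $\rho f_v$ for each vertex $v$, and the form $\rho(f_u+f_v)$ for each edge $uv$. For $\xi=(f,t)\in\mathbb C^{N+1}$, put
$$D(\xi)=\mathbb E_j\big||\lambda_j(f)|^2-|t|^2\big| .$$

**Lemma 4.4.** *If the graph is 3-colorable, then $D(\xi)=0$ for some $\xi\ne0$. In the other case of Lemma A.3, $D(\xi)\ge c\|\xi\|^2$ for all $\xi$.*

*Proof.* Given a proper coloring, take $t=1$ and let $\rho f_v$ be the cube root of unity that represents the color of $v$. Two distinct cube roots of unity have a sum of modulus one, so $D(\xi)=0$.

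In the other case, first let $|t|=1$ and $z=\rho f$. Cut the circle into three equal arcs in uniformly random position, and color $v$ by the arc containing $\arg z_v$. For an edge $uv$, let $\delta_{uv}$ be the sum of the distances of $|z_u|^2$, $|z_v|^2$ and $|z_u+z_v|^2$ from $1$.

If $\delta_{uv}$ is small, the angle between $z_u$ and $z_v$ is $2\pi/3+O(\delta_{uv})$. So the edge is monochromatic with probability at most $C\delta_{uv}$. For other values of $\delta_{uv}$ this bound is trivial. Averaging over the edges gives $\theta_0\le CD(\xi)$, with $\theta_0$ from Lemma A.3.

By homogeneity, $D(\xi)\ge c|t|^2$ for all $\xi$. The vertex forms also give $D(\xi)\ge\frac27\|f\|^2-|t|^2$. A suitable convex combination of these two bounds proves the claim. $\square$

Let $B$ be the complex matrix of Theorem 3.1 with $N+1$ columns. The matrix $A$ acts on pairs $(\xi,\xi')\in\mathbb C^{2N+2}$, where $\xi=(f,t)$ and $\xi'=(f',t')$. Its rows are linear forms of two types:

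1. $g^*(\xi+\omega\xi')$, for each row $g^*$ of $B$ and each $\omega\in\{\pm1,\pm\mathrm i\}$;
2. $\lambda_j(f)+t'$, for each $j$.

Repeat the rows of type 2 equally often, so that each type makes up at least a third of all rows. Then $m=N^{1+o(1)}$. By (4) and the degree bound, $\|A\|^2\le Cm$. In particular,
$$\tfrac1m\|\mathcal A(Z)\|_1\le C\|Z\|_*\qquad\text{for all Hermitian }Z. \tag{9}$$

**Case 1: the graph is 3-colorable.** Take $\xi\ne0$ with $D(\xi)=0$. The orthogonal signals $(\xi,0)$ and $(0,\xi)$ have equal intensities on both types of rows. So $A$ fails phase retrieval.

**Case 2: every coloring leaves a fraction $\theta_0$ of the edges monochromatic.** Let $Z=xx^*-yy^*$, with blocks $Z_{11},Z_{12},Z_{21},Z_{22}$, and put $\delta=\frac1m\|\mathcal A(Z)\|_1$. We show that $\|Z\|_*\le C\delta$.

The rows of type 1 measure $g^*Z_\omega g$, where
$$Z_\omega=Z_{11}+Z_{22}+\bar\omega Z_{12}+\omega Z_{21}.$$
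Each $Z_\omega$ is again of the form $uu^*-vv^*$. Theorem 2.2(b), applied to $B$, gives $\|Z_\omega\|_*\le C\delta$. Averaging $Z_\omega$ and $\omega Z_\omega$ over $\omega$ bounds $Z_{11}+Z_{22}$ and $Z_{12}$. Hence
$$\|Z-\operatorname{diag}(Z_{11},-Z_{11})\|_*\le C\delta .$$

Since $Z$ has rank at most two, the singular values of $\operatorname{diag}(Z_{11},-Z_{11})$ beyond the second sum to at most $C\delta$. But the singular values of this matrix are those of $Z_{11}$, each listed twice. So $Z_{11}$ is within $C\delta$ of $\pm\xi\xi^*$ in nuclear norm, for some $\xi=(f,t)$. After changing the sign of $Z$ if necessary,
$$\|Z-\operatorname{diag}(\xi\xi^*,-\xi\xi^*)\|_*\le C\delta. \tag{10}$$

On $\operatorname{diag}(\xi\xi^*,-\xi\xi^*)$, the rows of type 2 measure $|\lambda_j(f)|^2-|t|^2$. Thus (9) and (10) give $D(\xi)\le C\delta$, and Lemma 4.4 gives $\|\xi\|^2\le C\delta$. Using (10) once more, $\|Z\|_*\le C\delta$. Together with (9), this bounds $\beta_A^{\ell_1}$ by an absolute constant. $\square$

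### 4.2. Proof of Theorem 4.2

Take the subspace $\mathcal W\subset\mathbb C^{q\times q}$ of Lemma A.4, with a small constant $\delta$. If $\mathcal W=0$ the formula is unsatisfiable, so assume $\mathcal W\neq0$. We build $A$ in time polynomial in the description of $\mathcal W$. A polynomial-time distinguisher would then solve 3-SAT in time $2^{\sqrt n(\log n)^{O(1)}}$, contradicting ETH.

Give $\mathcal W$ the Frobenius norm. As coordinates, use a real rational orthogonal basis with norms in $[1,1+\delta]$. Compared with an orthonormal basis, this changes condition numbers by a factor $1+O(\delta)$, so we argue in orthonormal coordinates. Common scalar factors in $A$ do not affect condition numbers and can be dropped.

We use the standard fact that $r$-wise independent variables, uniform on a fixed finite multiset, have explicit sample spaces of polynomial size for fixed $r$. They are obtained by evaluating random polynomials over finite fields.

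**Case 1: $\mathbb H=\mathbb C$.** The signal space is $\mathcal W\oplus\mathcal W$. Let $g=\sigma+\mathrm i\sigma'$, where the $2q$ entries of $\sigma,\sigma'$ are 4-wise independent signs. Define
$$V_g(X,X')=(X^\top g+X'^\top\bar g)/\sqrt2 .$$
Let $A$ be the stack of the matrices $BV_g$, where $B$ is chosen below.

Suppose the formula is satisfiable, and let $X=uv^\top\in\mathcal W$ with $u,v$ real and nonzero. Then
$$\sqrt2\,V_g(X,0)=(u^\top g)\,v,\qquad\sqrt2\,V_g(0,X)=\overline{(u^\top g)}\,v .$$
For each $g$, these vectors differ by a unimodular factor. So $A$ fails phase retrieval, whatever $B$ is.

Suppose the formula is unsatisfiable, and let $(X,X')$ be a unit vector. Then $V_g(X,X')$ is the image of $(\sigma,\sigma')$ under the $q\times2q$ matrix
$$R=2^{-1/2}\big((X+X')^\top,\ \mathrm i(X-X')^\top\big).$$
It satisfies $\|R\|_F=1$ and $\|R\|\le\delta$. By 4-wise independence,
$$\mathbb E_g\big(\|V_g(X,X')\|^2-1\big)^2\le2\|R^*R\|_F^2\le2\delta^2. \tag{11}$$
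In particular, $(V_g)$ is a splitter with error $2\delta$.

For $p=1$, let $B$ be a $\delta$-Gaussian matrix from Theorem 3.1, deleting columns if $q$ is small. Lemma 2.4(c) and Theorem 2.2 give $\beta_A^{\ell_1}\le2+C\sqrt\delta$.

For $p=2$, let the rows $h^*$ of $B$ have 4-wise independent entries, each uniform on the multiset $\{0,0,0,0,\pm1\pm\mathrm i\}$. Then
$$\mathbb E_h(h^*Sh)^2=(\operatorname{tr}S)^2+\|S\|_F^2\qquad\text{for Hermitian }S .$$
By the spectral theorem, it suffices to consider orthogonal signals $x,y$ with $\|x\|^2=t$ and $\|y\|^2=1-t$. Take $S=V_g(xx^*-yy^*)V_g^*$. The right side above is then a fixed quadratic polynomial in the Gram matrix of $V_gx,V_gy$. By (11) and polarization, that matrix is within $O(\delta)$ of $\operatorname{diag}(t,1-t)$ in $L_2$. Therefore
$$\tfrac1m\|\Psi_A(x)-\Psi_A(y)\|_2^2=(2t-1)^2+t^2+(1-t)^2+O(\delta).$$
The main term lies in $[\frac12,2]$, so $\beta_A^{\ell_2}\le2+O(\delta)$.

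**Case 2: $\mathbb H=\mathbb R$.** Let $\mathcal W_0$ consist of the real matrices in $\mathcal W$. Let $g$ have 6-wise independent symmetric entries, with modulus $0,1,2$ with probabilities $\frac12,\frac13,\frac16$. Their first four moments are Gaussian.

For a unit vector $u$, the variable $\zeta=|u^\top g|$ has $\mathbb E\zeta^2=1$, $\mathbb E\zeta^4=3$ and $\mathbb E\zeta^6\le C$. Hence
$$2=\mathbb E(\zeta^2-1)^2\le\mathbb E|\zeta-1|(\zeta+1)^3\le C(2-2\mathbb E\zeta)^{1/2}.$$
So $\mathbb E\zeta\le\tau$ for an absolute constant $\tau<1$.

Fix an integer $k$, and let $V$ be the tensor product of $k$ independent copies of the map $X\mapsto X^\top g$. Let $V'$ be an independent copy of $V$. On $\mathcal W_0^{\otimes k}\oplus\mathcal W_0^{\otimes k}$, let $A$ be the stack of the matrices $B\operatorname{diag}(V,V')$, where $B$ is $\delta$-Gaussian. Since $\mathbb E\,V^\top V=I$, (4) gives $U_A^{\ell_1}\ge(1-\delta)^2m$.

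If the formula is unsatisfiable, the computation in (11) shows that $X\mapsto X^\top g$ is a splitter with error $2\delta$. By Lemma 2.4, the family $\operatorname{diag}(V,V')$ has error at most $(1+2\delta)^k-1$. So $\beta_A^{\ell_1}\le\pi/2+O_k(\sqrt\delta)$.

If it is satisfiable, take $uv^\top\in\mathcal W_0$ with $u,v$ unit vectors. Let $x$ and $y$ be the copies of $(uv^\top)^{\otimes k}$ in the two summands. By [21, Theorem 2.1], the Cauchy–Schwarz inequality and (4),
$$\tfrac1mL_A^{\ell_1}\le\mathbb E|a^\top x||a^\top y|\le(1+\delta)^2\big(\mathbb E\|V(uv^\top)^{\otimes k}\|\big)^2\le(1+\delta)^2\tau^{2k}.$$
Choose $k$ large in terms of $T$, and then $\delta$ small in terms of $k$ and $\varepsilon$. $\square$

## 5. Discussion

The limits $\bar\beta^{\ell_1}$ and $\bar\beta_\Phi$ can be approached without randomness using a nearly linear number of measurements, although good conditioning is hard to verify in general. The construction is asymptotic, and its accuracy $\varepsilon_d$ improves too slowly for practical dimensions. Two questions remain.

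*Linear Redundancy.* We do not reach $m=O(d)$, which Gaussian matrices achieve at any fixed accuracy. Averaging the formula for $L_A^{\ell_1}$ over $v$ shows that $u\mapsto(\|a_j\|\,a_j^*u)_j$ embeds $\ell_2^d$ into $\ell_1^m$ with distortion at most $\beta_A^{\ell_1}$. So an explicit matrix with $O(d)$ rows and bounded $\beta_A^{\ell_1}$ would solve the long-standing problem of constructing Euclidean subspaces of $\ell_1^m$ of proportional dimension.

*The Full Gap under P ≠ NP.* The constant $C_0$ in Theorem 4.1 is large, and lowering it to $2+\varepsilon$ uses ETH. Over $\mathbb R$ we obtain an arbitrarily large condition number in place of exact failure. We do not know whether either restriction can be removed.

## Appendix A: Technical Lemmas

**Lemma A.1.** *Let $N=2^w$. For $s\in\mathbb F_N$, let*
$$U_s=N^{-1/2}\big((-1)^{\operatorname{Tr}(uv+sv^3)}\big)_{u,v\in\mathbb F_N}.$$
*Each $U_s$ is a Walsh–Hadamard matrix up to signs and a permutation. For $s\ne s'$, the entries of $U_sU_{s'}^\top$ have modulus at most $2N^{-1/2}$.*

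*Proof.* The first claim is immediate. For the second, an entry equals $\Sigma/N$, where $\Sigma=\sum_v(-1)^{\operatorname{Tr}(\alpha v+\sigma v^3)}$ and $\sigma\ne0$. Squaring and substituting $v'=v+t$ gives
$$\Sigma^2\le\sum_t\Big|\sum_v(-1)^{\operatorname{Tr}((\sigma t+\sigma^2t^4)v^2)}\Big| .$$
The inner sum vanishes unless $\sigma t+\sigma^2t^4=0$, which has at most four solutions. So $\Sigma^2\le4N$. $\square$

**Lemma A.2** ([16, Theorem 1.5]). *For $\kappa\le w$ and $\eta>0$ there is a polynomial-time computable map*
$$\mathrm{Ext}:\{0,1\}^w\times\{0,1\}^h\to\{0,1\}^{\lceil\kappa/2\rceil},\qquad h=O(\log(w/\eta)),$$
*with the following property. If $u$ takes no value with probability above $2^{-\kappa}$, and $j$ is uniform and independent of $u$, then $\mathrm{Ext}(u,j)$ is within total variation distance $\eta$ of uniform.*

**Lemma A.3** ([22]; see [13] for regular graphs). *For some $\theta_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\theta_0$ of the edges monochromatic.*

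**Lemma A.4** ([1, 17]). *Fix $\delta>0$. A 3-SAT formula with $n$ clauses can be converted in time $2^{\sqrt n(\log n)^{O(1)}}$ into real rational matrices spanning a subspace $\mathcal W\subset\mathbb C^{q\times q}$ such that:*

- *if the formula is satisfiable, $\mathcal W$ contains a real matrix of rank one;*
- *otherwise, $\|X\|\le\delta\|X\|_F$ for all $X\in\mathcal W$.*

This is the subspace form of the two-prover protocol for 3-SAT obtained in [17] from [1]. That protocol has perfect completeness, soundness $\delta^2$, and proofs of $\log_2q=\sqrt n(\log n)^{O(1)}$ qubits. The subspace $\mathcal W$ consists of the states in $\mathbb C^q\otimes\mathbb C^q$ that are accepted with certainty. The tests have real rational projectors, and the honest proofs are tensor powers of a real vector, which gives the stated form.
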